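# DISTRIBUTED SUFFICIENT DIMENSION REDUCTION WITHOUT LINEARITY: A SHARP LOGARITHMIC THRESHOLD FOR TYPICAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $m$ nodes, each holding $n$ observations on $p$ covariates, share a dimension reduction subspace of fixed dimension $d$, while every node has its own unknown covariate distribution and link. We ask how large $n$ must be for the $N=mn$ observations to deliver the mean squared error $p/N$ of a homogeneous sample when the linearity condition is not assumed. We impose moment and small-ball conditions on the covariates and a first-order coverage condition on the links, but no smoothness. For typical subspaces, in the sense of Haar measure, the minimax mean squared error is of order $(p/N)\{1+(\log m)^{d/2}/n\}$. The upper bound holds for all but a fraction $1/N$ of the subspaces, provided that $n$ exceeds a constant and that $p$ and $N/p$ exceed a power of $\log N$. It is attained in polynomial time, with $O(\log N)$ rounds of $O(p)$ numbers per node. The lower bound applies to all estimators, already for binary responses, if in addition $m\ge d$ and $N$ exceeds a power of $p$. In this range, a local sample size of order $(\log m)^{d/2}$ is necessary and sufficient for the homogeneous rate.

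*Key words and phrases:* Distributed estimation, heterogeneity, linearity condition, minimax rate, sufficient dimension reduction.

## 1. Introduction

Massive data sets are often assembled from many small ones. Batches, clinics or devices each contribute a modest number of high-dimensional records. They differ in the populations they sample, and in how the response depends on the covariates. Xu, Zhu and Fan (2022) described such data by a model with $m$ independent nodes. Node $j$ holds $n$ independent copies of $(x_j,Y_j)\in\mathbb R^p\times\mathbb R$, and

$$\mathrm{pr}(Y_j\le y\mid x_j)=F_j(y\mid B^{\mathsf T}x_j),\qquad j=1,\dots,m. \tag{1.1}$$

The $p\times d$ matrix $B$ has orthonormal columns and is common to all nodes. The links $F_j$ and the distributions of the $x_j$ are unknown and vary with $j$. The total sample size is $N=mn$.

Their estimate averages the projections obtained from a local sliced inverse regression (Li (1991)) or cumulative slicing estimation (Zhu, Zhu and Feng (2010)). For fixed $d$, its error is at most of order $(p/N)^{1/2}+p/n$. The first term is the optimal rate for a homogeneous normal sample (Lin et al. (2021)). It dominates only when $n$ is at least of order $mp$.

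This guarantee also requires the linearity condition, under which $E(x_j\mid B^{\mathsf T}x_j)$ is affine. The usual justification is the theorem of Hall and Li (1993), extended by Leeb (2013) and Steinberger and Leeb (2018), that the condition holds approximately for most $B$ when $p$ is large. However, the error of this approximation does not decrease with $N$. Even for independent covariates it can cause a bias of order $p^{-1/2}$ (Example 2), which exceeds the sampling error once $N$ is much larger than $p^2$.

We therefore ask how much data each node needs if $B$ is typical in the sense of Hall and Li, but linearity is not assumed. The covariate distributions cannot simply be estimated, because there are $m$ of them and $n$ may be far smaller than $p$. Under the moment, small-ball and coverage conditions of Section 2.3, we show that the answer is governed by

$$\rho\overset{\rm def}{=}\frac pN\left\{1+\frac{(\log m)^{d/2}}{n}\right\}. \tag{1.2}$$

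Theorem 1 gives a polynomial-time distributed algorithm with mean squared error $O(\rho)$ for all but a fraction $1/N$ of the subspaces. It requires that $n$ exceed a constant, and that $p$ and $N/p$ exceed a power of $\log N$. Theorem 2 shows that, when also $m\ge d$ and $N$ exceeds a power of $p$, no estimator improves on this order, even with all the data in one place. Thus the local sample size needed for the homogeneous rate is of order $(\log m)^{d/2}$. It does not grow with $p$, but no fixed number of observations per node suffices.

The upper bound rests on the fact that a typical conditional mean $E(x_j\mid B^{\mathsf T}x_j)$ is much smoother than it is linear. After weighting by the density, it has almost no frequencies above $(\log N)^{1/2}$, up to a constant factor. It can therefore be removed by comparing observations from the same node whose indices lie within about $(\log N)^{-1/2}$ of each other. A node has about $n^2(\log N)^{-d/2}$ such pairs. The lower bound shows that, in the worst case, essentially only these pairs carry information.

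Several earlier methods avoid linearity for homogeneous data, including those of Xia et al. (2002), Li and Dong (2009), and Ma and Zhu (2012). Their theory treats fixed $p$, under smoothness assumptions or a model for the conditional mean of the covariates. Bruna, Pillaud-Vivien and Zweig (2023) allow nonnormal covariates in high dimensions, with a known link. Distributed semiparametric methods are developed by Zhu, Xu and Zhu (2025) and by Li et al. (2026). The latter allow heterogeneity, and require $n$ to be at least of order $p$ and at least a power of $N$. For linear models with node-specific covariance matrices, Zhang et al. (2023) also need $n$ to be at least of order $p$. Niu et al. (2024) allow $n=2$, but assume that the covariances between covariates and response share a subspace. Their nonlinear results concern standard normal covariates.

Our tools have several sources. Centering the covariates given the index follows Li and Dong (2009) and Ma and Zhu (2012). Density weighting and pairwise differencing come from Powell, Stock and Stoker (1989) and Ahn and Powell (1993), and flat-top kernels from Politis and Romano (1999). Deriving the smoothness of typical projections from an energy integral is classical in geometric measure theory; see Peres and Schlag (2000). Correlating two nuisance functions in a lower bound follows Robins et al. (2009). The additional difficulty here is that the covariate distributions must be chosen independently of $B$.

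## 2. Distributed Estimation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For matrices with orthonormal columns, $\mathrm{dist}(A,B)=\|AA^{\mathsf T}-BB^{\mathsf T}\|_F$. The dimension $d$ is known.

Each node uses a fixed transformation $t_j:\mathbb R\to\mathbb R^H$ with $|t_j|\le1$. Define

$$\Sigma_j=\mathrm{cov}(x_j),\qquad \Theta_j=\Sigma_j^{-1}\mathrm{cov}\{x_j,t_j(Y_j)\}.$$

If $t_j$ lists slice indicators, then $\Theta_j\Theta_j^{\mathsf T}$ is the kernel matrix of sliced inverse regression, up to the slice weights. Scaled cumulative indicators give a discretized cumulative slicing estimation.

The constant $\kappa>1$ is that of the conditions in Section 2.3. Generic constants $C,c>0$ and the tuning constants $L_0,\nu,h,\eta,\tau_0,c_1,C_0,C_1$ depend only on $(d,H,\kappa)$. Put

$$T=C_0(\log N)^{1/2},\qquad L=\lceil C_1\log N\rceil .$$

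### 2.1. Stage I: A pilot estimate

The pilot needs only a small constant error, for which approximate linearity is enough. We solve the $m$ local least squares problems by gradient descent, and couple them by singular value thresholding (Cai, Candès and Shen (2010)). No covariance matrix is inverted.

**Algorithm 1.** Set $\Theta_j^{(0)}=0$ and $b=\lfloor n/(4L_0)\rfloor$. Repeat Steps 1–3 for $l=1,\dots,L_0$.

1. Node $j$ takes $b$ new disjoint pairs of observations. For each pair, let $v$ and $s$ be the differences of the covariates and of $t_j(Y)$. Compute $G=v(v^{\mathsf T}\Theta_j^{(l-1)}-s^{\mathsf T})/2$, and replace it by zero if $\|G\|_F^2>p\log N$.
2. Node $j$ sends $U_j=\Theta_j^{(l-1)}-\bar G_j/\kappa$, where $\bar G_j$ is the average over its pairs.
3. The server replaces each singular value $\sigma$ of $m^{-1/2}(U_1,\dots,U_m)$ by $(\sigma-\nu)_+$, obtaining $m^{-1/2}(V_1,\dots,V_m)$. It returns $\Theta_j^{(l)}$, the projection of $V_j$ onto the Frobenius ball of radius $\kappa^{1/2}$.

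The pilot $A_0$ consists of the top $d$ left singular vectors of $(\Theta_1^{(L_0)},\dots,\Theta_m^{(L_0)})$.

### 2.2. Stage II: Removing the nonlinear conditional means

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{|\xi|\le1\}$ and zero on $\{|\xi|\ge2\}$. Let $\phi_h$ be the $N(0,h^2I_d)$ density, and define

$$K_\tau(z)=(2\pi)^{-d}\int\chi(\xi/\tau)e^{i\xi^{\mathsf T}z}\,\mathrm d\xi,$$

$$\ell(z_1,z_3,z_4)=\phi_h(z_3-z_4)\nabla\phi_1(z_3-z_1)+2\phi_1(z_3-z_1)\nabla\phi_h(z_3-z_4).$$

For four observations $(x_1,Y_1),\dots,(x_4,Y_4)$ from node $j$, define the $p\times d$ matrix

$$\psi_\tau(A)=t_j(Y_1)^{\mathsf T}t_j(Y_3)\,K_\tau\{A^{\mathsf T}(x_1-x_2)\}\,(x_1-x_2)\,\ell(A^{\mathsf T}x_1,A^{\mathsf T}x_3,A^{\mathsf T}x_4)^{\mathsf T}. \tag{2.1}$$

The second observation centers the first, given its index. The other two supply a direction that adapts to the link, so that nodes with opposite signals do not cancel.

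**Algorithm 2.**

1. Let $n'=\min(\lfloor n/2\rfloor,\lceil T^d\rceil)$. Each node cuts $\lfloor n/2\rfloor$ unused observations into as many blocks of size $n'$ as possible. From the resulting $m'$ blocks, draw at random disjoint batches of $m_k=\lfloor m'/\{2(L-k)^2\}\rfloor$ blocks, for $k=0,\dots,L-1$.
2. In round $k$, set $\tau_k=\min\{T,\tau_0(1+c_1)^k\}$. Within each block of batch $k$, average $\psi_{\tau_k}(A_k)$ over all ordered quadruples of distinct observations. Each node sends the sum over its blocks, and the server forms the batch average $\widehat\Psi_k$.
3. Let $A_{k+1}$ be a $p\times d$ matrix with orthonormal columns whose span contains that of $A_k-\eta\widehat\Psi_k$. After $L$ rounds, return $\widehat B=A_L$.

In each of the $L_0+L$ rounds, a node sends and receives $O(p)$ numbers. Apart from a constant number of singular value decompositions, the two algorithms use $Np(\log N)^C$ arithmetic operations and evaluations of fixed functions.

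### 2.3. The nonasymptotic error bounds

Let $\tilde x_j=x_j-E(x_j)$, and let $x_j'$ be an independent copy of $x_j$. We use the following conditions, of which the first three are imposed at every node.

**(C1)** The eigenvalues of $\Sigma_j$ lie in $[\kappa^{-1},\kappa]$, and $E(u^{\mathsf T}\tilde x_j)^8\le\kappa$ for all unit vectors $u$.

**(C2)** For all symmetric matrices $M$, $\mathrm{var}(\tilde x_j^{\mathsf T}M\tilde x_j)\le\kappa\|M\|_F^2$.

**(C3)** With $q=\log N$, $E(p^{1/2}/|x_j-x_j'|)^q\le\kappa^q$.

**(C4)** The $d$th largest eigenvalue of $m^{-1}\sum_j\Theta_j\Theta_j^{\mathsf T}$ is at least $\kappa^{-1}$.

Condition (C3) says that two independent covariate vectors are rarely close. Condition (C4) is the only restriction on the links. It asks for coverage on average, so that a single node may see one direction or none.

In this subsection we also assume, for a sufficiently large $C_*=C_*(d,H,\kappa)$, that

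$$n\ge C_*,\qquad p\ge(\log N)^{C_*},\qquad N\ge p(\log N)^{C_*}. \tag{2.2}$$

For $r=0,1,2$, let $\Phi_{j,r}(s)=E\{\tilde x_j^{\otimes r}\exp(is^{\mathsf T}\tilde x_j)\}$, which is a scalar, a vector or a matrix. Let $\Phi^\circ_{j,r}$ be its counterpart for $N(0,\Sigma_j)$. Define $\mathcal G$ as the set of $B$ such that, for all $j$ and $r$,

$$\int_{|\xi|>T}\|\Phi_{j,r}(B\xi)\|\,\mathrm d\xi\le N^{-1},\qquad
\int_{\mathbb R^d}\|\Phi_{j,r}(B\xi)-\Phi^\circ_{j,r}(B\xi)\|\,\mathrm d\xi\le p^{-1/5}. \tag{2.3}$$

Membership in $\mathcal G$ depends neither on the links nor on the choice of orthonormal basis.

**Lemma 1.** *Under (C1)–(C3) and (2.2), the set $\mathcal G$ has Haar measure at least $1-1/N$.*

The next three lemmas assume (1.1), (C1)–(C4), (2.2) and $B\in\mathcal G$. Put $\varepsilon=p^{-1/(5d+5)}$.

**Lemma 2.** *For each fixed $\delta>0$, the constants $L_0$, $\nu$ and $C_*$ can be chosen so that $\mathrm{dist}(A_0,B)\le\delta$ with probability at least $1-1/N$.*

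Let $\Psi_{j,\tau}(A)=E\psi_\tau(A)$ at node $j$, and let $\Sigma_j^\perp=\Sigma_j-\Sigma_jB(B^{\mathsf T}\Sigma_jB)^{-1}B^{\mathsf T}\Sigma_j$. Below, $1\le\tau\le T$ and $0<h\le1$, and only the constants written $C_h$ depend on $h$.

**Lemma 3.** *(a) We have $\|\Psi_{j,\tau}(B)\|_F\le C_h(e^{-c\tau^2}+\varepsilon)$ and $\|\Psi_{j,T}(B)\|_F\le C_h/N$.*

*(b) There are positive semidefinite $d\times d$ matrices $J_j$, free of $\tau$ and $h$, with $\|J_j\|\le C$ and $\lambda_{\min}(m^{-1}\sum_jJ_j)\ge c$, such that for all $\Delta$,*

$$\|\Psi_{j,\tau}(B+\Delta)-\Psi_{j,\tau}(B)-\Sigma_j^\perp\Delta J_j\|_F
\le\{Ch+C_h(e^{-c\tau^2}+\tau^{d+1}\varepsilon+\tau^{d+2}\|\Delta\|_F)\}\|\Delta\|_F .$$

**Lemma 4.** *Let $\bar\psi_\tau$ be the average of $\psi_\tau$ over a block at node $j$, and let $\zeta=\|\bar\psi_\tau(B+\Delta)-\Psi_{j,\tau}(B+\Delta)\|_F$, with $\Delta$ nonrandom. Then*

$$E\zeta^2\le C_hp\left(\frac1{n'}+\frac{T^d}{n'^2}+T^{2d+2}\|\Delta\|_F^2\right),\qquad E\zeta^4\le C_hp^2T^{4d}.$$

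At the final cutoff $\tau=T$, the normal approximation error $\varepsilon$ enters Lemma 3 only as a multiple of $\|\Delta\|_F$. It affects the speed of the iteration, but leaves no error floor. This leads to the upper bound.

**Theorem 1.** *Assume (C1)–(C3) and (2.2). The tuning constants can be chosen so that, for every $B$ in the set $\mathcal G$ of Haar measure at least $1-1/N$, and for all links in (1.1) that satisfy (C4),*

$$E\,\mathrm{dist}^2(\widehat B,B)\le C\,\frac pN\left\{1+\frac{(\log m)^{d/2}}n\right\}.$$

The links may be discontinuous, and may depend on $B$ and on the covariate distributions.

### 2.4. The lower bound

Take $H=1$ and $t_j(y)=I(y>0)$, and let $\kappa$ exceed a constant that depends on $d$.

**Theorem 2.** *There are $C,c>0$, depending only on $d$, with the following property. Suppose that $m\ge d$, $N\ge 3$, $p\ge C\log N$ and $N\ge p^C$. For every estimator $\widetilde B$ based on all $N$ observations, there are covariate distributions satisfying (C1)–(C3) and a set $\mathcal B$ of Haar measure at least $1/2$ such that, for each $B\in\mathcal B$, some links with binary responses satisfy (C4) and give*

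$$\mathrm{pr}\left[\mathrm{dist}^2(\widetilde B,B)\ge c\,\frac pN\left\{1+\frac{(\log m)^{d/2}}n\right\}\right]\ge\frac13 .$$

Theorem 2 holds for every $n\ge1$. Its covariate distributions are finite normal mixtures and its links are analytic. The logarithm is therefore not caused by rough links, by limits on communication, or by a small exceptional set of subspaces.

To combine the theorems, define

$$\mathcal R=\inf_{\widetilde B}\ \sup_{\text{(C1)–(C3)}}\ \int\ \sup_{\text{(C4)}}\ E\,\mathrm{dist}^2(\widetilde B,B)\,\mathrm dB .$$

The suprema are over covariate distributions and links, respectively, and an empty supremum is zero. The integral is an outer Haar integral. Since $\mathrm{dist}^2\le2d$, the complement of $\mathcal G$ contributes at most $2d/N$.

**Corollary 1.** *Under the conditions of both theorems, $c\rho\le\mathcal R\le C\rho$. In particular, $\mathcal R=O(p/N)$ if and only if $(\log m)^{d/2}=O(n)$.*

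## 3. Examples

**Example 1.** Suppose that the eigenvalues of $\Sigma_j$ are bounded away from zero and infinity, and that $p\ge2\log N$. Conditions (C1)–(C3) hold if $\tilde x_j=\Sigma_j^{1/2}e_j$, where $e_j$ has independent coordinates with bounded eighth moments and bounded densities. They also hold if $x_j$ has a bounded Poincaré constant and a density bounded by $C^p$. In both cases, (C3) follows from the volume bound $\mathrm{pr}(|x_j-x_j'|\le rp^{1/2})\le(Cr)^p$.

**Example 2.** Inverse regression is biased even for typical $B$. Let $d=1$, and let the coordinates of $x$ be independent, identically distributed, bounded and standardized, with third moment $\mu_3\ne0$. Put $z=B^{\mathsf T}x$ and $\mathrm{pr}(Y=1\mid x)=1/2+(\sin z+\cos z)/4$, with $Y$ binary. At the population level, both inverse regression methods return the span of $\Theta=\mathrm{cov}(x,Y)$.

For Haar distributed $B$, we have $\max_a|B_a|\to0$ in probability. Expanding the logarithm of the characteristic function of one coordinate gives

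$$E(x_ae^{iz})=E(e^{iz})\{iB_a-\mu_3B_a^2/2+O(|B_a|^3)\}.$$

Moreover, $E(e^{iz})\to e^{-1/2}$ and $p\sum_aB_a^4\to3$ in probability, while $\sum_aB_a^3=O_P(p^{-1})$ and $\sum_aB_a^6=O_P(p^{-2})$. Adding real and imaginary parts yields

$$p\,\mathrm{dist}^2(\Theta/|\Theta|,B)\to3\mu_3^2/2\quad\text{in probability}.$$

An unbiased estimate of the kernel matrix would retain this error.

**Example 3.** Some exceptional set is unavoidable. Let the first two coordinates of $x$ be random signs and the others standard normal, all independent. Let $Y$ indicate that the first coordinate is positive. Then (C1)–(C4) hold, and (1.1) holds with $B=(\cos\alpha,\sin\alpha,0,\dots,0)^{\mathsf T}$ for every $|\alpha|<\pi/4$. No estimator is consistent at all of these $B$.

## 4. Conclusion

For typical subspaces, under (C1)–(C4) and in the range of Corollary 1, heterogeneity without linearity multiplies the optimal mean squared error by a factor of order $1+(\log m)^{d/2}/n$. A distributed polynomial-time algorithm attains this order.

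Several questions remain. The constants and exponents are not optimized, $d$ is fixed, and sparsity is not exploited. The lower bound requires $N$ to exceed a large power of $p$. Its mixtures have bounded eighth moments but are not uniformly sub-Gaussian, so the threshold may be smaller under stronger tail conditions. Finally, (2.1) uses only four observations, whereas the pilot needs a larger constant number per node.

## Supplementary Material

All statistics depend on the covariates through differences within a node. In Sections S1–S5 we therefore take $E(x_j)=0$, and drop $j$ when possible. The constant $C_*$ is chosen last. By (2.2), $\log N$ is as large as we wish, and $\varepsilon$ and $p/N$ are smaller than any required negative power of $\log N$.

We use two results from Tropp (2015, Theorems 4.1.1 and 5.1.1).

**(M1)** For fixed $p_1\times p_2$ matrices $M_a$ and independent standard normal $g_a$, we have $E\|\sum g_aM_a\|\le\{2v\log(p_1+p_2)\}^{1/2}$, where $v=\max(\|\sum M_aM_a^{\mathsf T}\|,\|\sum M_a^{\mathsf T}M_a\|)$.

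**(M2)** For independent positive semidefinite $p\times p$ matrices with $\|X_a\|\le R$, we have $\mathrm{pr}(\|\sum X_a\|\ge t)\le p\,2^{-t/R}$ whenever $t\ge6\|\sum EX_a\|$.

### S1. Proof of Lemma 1

Let $g\sim N(0,I_p)$ and $\theta=g/|g|$. For Haar distributed $B$, the vector $B\xi$ is distributed as $|\xi|\theta$. For every $B$, direct calculation gives

$$\int_{|\xi|>\tau}\|\Phi_r^\circ(B\xi)\|\,\mathrm d\xi\le Ce^{-c\tau^2},\qquad\tau\ge0. \tag{S.1}$$

*High frequencies.* Put $a=q/2$ and $v=x-x'$. Then

$$E_g\|\Phi_r(tg)\|_F^2=E\{(x^{\mathsf T}x')^re^{-t^2|v|^2/2}\}.$$

By the Cauchy–Schwarz inequality, (C1) and (C3),

$$\int_0^\infty t^{a-1}E_g\|\Phi_r(tg)\|_F^2\,\mathrm dt\le2^{a/2}\Gamma(a/2)E(|x^{\mathsf T}x'|^r|v|^{-a})\le Cp\,(\kappa^2a/p)^{a/2}.$$

By scaling, the left side equals $E|g|^{-a}$ times the same integral with $\theta$ in place of $g$. Jensen's inequality gives $E|g|^{-a}\ge p^{-a/2}$. Hence

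$$E_B\int|\xi|^{a-d}\|\Phi_r(B\xi)\|_F^2\,\mathrm d\xi\le Cp(\kappa^2a)^{a/2}.$$

Since $a\ge2d+1$, another use of the Cauchy–Schwarz inequality yields

$$E_B\left\{\int_{|\xi|>T}\|\Phi_r(B\xi)\|\,\mathrm d\xi\right\}^2\le CpT^{2d}(\kappa^2a/T^2)^{a/2}\le N^{-6}$$

for large $C_0$. By Markov's inequality and a union bound, the first part of (2.3) fails on a set of measure at most $3N^{-3}$.

*Low frequencies.* We claim that, for $0\le t\le T$,

$$E\|\Phi_2(t\theta)-\Phi_2^\circ(t\theta)\|\le CT^4p^{-1/4}. \tag{S.2}$$

By (C1), both functions are $C$-Lipschitz in operator norm. We may thus replace $\theta$ by $g/p^{1/2}$, at a cost of $CTp^{-1/2}$. Put $y=g^{\mathsf T}x/p^{1/2}$ and $\sigma_x^2=|x|^2/p$. The Hermite expansion in $g$ gives

$$e^{ity}=e^{-t^2\sigma_x^2/2}\{1+ity-t^2(y^2-\sigma_x^2)/2\}+R(x),$$

where

$$\left|E_gR(x)\overline{R(x')}\right|=e^{-t^2(\sigma_x^2+\sigma_{x'}^2)/2}\left|\sum_{l\ge3}\frac{(t^2x^{\mathsf T}x'/p)^l}{l!}\right|\le\frac{t^6|x^{\mathsf T}x'|^3}{p^3}.$$

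Consequently,

$$E_g\|E_x\{xx^{\mathsf T}R(x)\}\|_F^2\le t^6p^{-3}E|x^{\mathsf T}x'|^5\le CT^6p^{-1/2}.$$

By (C2), $\mathrm{var}(\sigma_x^2)\le\kappa/p$. Replace $\sigma_x^2$ by $\mathrm{tr}(\Sigma)/p$ in the exponential factor. By Hölder's inequality with exponents $(2,4,4)$, this changes $\Phi_2$ by at most $CT^4p^{-1/2}(1+|g|^2/p)$ in operator norm.

The same steps apply to $N(0,\Sigma)$. The norm of the difference of the remaining terms is at most

$$tp^{-1/2}\Big\|\sum_ag_aS_a\Big\|+t^2p^{-1}\Big\|\sum_{a,b}(g_ag_b-\delta_{ab})Q_{ab}\Big\|. \tag{S.3}$$

Here $a,b$ index coordinates, $S_a=E(x_axx^{\mathsf T})$, and $Q_{ab}$ is $E(x_ax_bxx^{\mathsf T})$ minus its normal counterpart.

For unit $u$, (C1) and (C2) give $\sum_a|S_au|^2=\|E(u^{\mathsf T}x\,xx^{\mathsf T})\|_F^2\le\kappa^2$. By (M1), the first norm in (S.3) has mean at most $C(\log p)^{1/2}$.

By (C2), the symmetric tensor $Q$ has norm at most $C$ as a $p^2\times p^2$ matrix. So each $p\times p^2$ matrix $Q_b=(Q_{1b},\dots,Q_{pb})$ has norm at most $C$. Let $g'$ be an independent copy of $g$. Symmetrize, rotate $(g,g')$ to $(g+g',g-g')/\sqrt2$, and apply (M1) twice. The second norm in (S.3) then has mean at most

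$$2E\Big\|\sum_{a,b}g_ag_b'Q_{ab}\Big\|\le C(\log p)^{1/2}E\Big\|\sum_bg_b'Q_b\Big\|\le Cp^{1/2}\log p.$$

This proves (S.2).

The norm in (S.2) is a $CT$-Lipschitz function of $\theta$. By concentration on the sphere (Vershynin (2018, Theorem 5.1.4)), it exceeds its mean by $Tp^{-1/4}$ with probability at most $2\exp(-cp^{1/2})$. Take a union bound over the nodes and over a $p^{-1}$-net of $\{|\xi|\le T\}$. Outside a set of measure $1/(2N)$,

$$\sup_{|\xi|\le T}\|\Phi_2(B\xi)-\Phi_2^\circ(B\xi)\|\le CT^4p^{-1/4}.$$

The differences for $r=0,1$ vanish at the origin. Integrating along rays bounds them by $CT^6p^{-1/4}$. Together with (S.1) and the high-frequency bound, the second integral in (2.3) is at most $CT^{d+6}p^{-1/4}+2/N\le p^{-1/5}$. ∎

### S2. Consequences of (2.3), and proof of Lemma 2

Fix $B\in\mathcal G$ and put $z=B^{\mathsf T}x$. The link defines a function $f$ on $\mathbb R^d$ with $|f|\le1$ and $E\{t(Y)\mid x\}=f(z)$. Let $E^\circ$ denote expectation under $x\sim N(0,\Sigma)$ with the same $f$. Let $\gamma$ be the $N(0,B^{\mathsf T}\Sigma B)$ density.

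By Fourier inversion, $z$ has a density $q_0$. The functions $q_r(z)=q_0(z)E(x^{\otimes r}\mid z)$ satisfy

$$\sup_z\|q_r(z)\|\le C,\qquad\sup_z\|(K_\tau*q_r-q_r)(z)\|\le\int_{|\xi|>\tau}\|\Phi_r(B\xi)\|\,\mathrm d\xi, \tag{S.4}$$

and are uniformly within $p^{-1/5}$ of their normal counterparts. Let $P(x)$ be $1$, $u^{\mathsf T}x$ or $(u^{\mathsf T}x)(u'^{\mathsf T}x)$, with unit vectors $u,u'$. For every measurable $g$ with $|g|\le1$,

$$|E\{P(x)g(z)\}-E^\circ\{P(x)g(z)\}|\le C\varepsilon. \tag{S.5}$$

Indeed, the region $|z|\le R$ contributes at most $CR^dp^{-1/5}$, its complement contributes at most $C/R$ by (C1), and we take $R=1/\varepsilon$.

Under $E^\circ$, the matrix $\Theta_j$ becomes $Ba_j$, where $a_j=-\int\nabla\gamma_j\,f_j^{\mathsf T}\,\mathrm dz$. Put $W=m^{-1/2}(\Theta_1,\dots,\Theta_m)$ and $W^\circ=m^{-1/2}(Ba_1,\dots,Ba_m)$. By (S.5) and (C4),

$$\|W-W^\circ\|_F\le C\varepsilon,\qquad\lambda_{\min}\Big(m^{-1}\sum_ja_ja_j^{\mathsf T}\Big)\ge(2\kappa)^{-1}. \tag{S.6}$$

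*Proof of Lemma 2.* Let $W^{(l)}=m^{-1/2}(\Theta_1^{(l)},\dots,\Theta_m^{(l)})$, and condition on the rounds before $l$. Before truncation, $G$ has mean $\Sigma_j(\Theta_j^{(l-1)}-\Theta_j)$. It satisfies $E\|G\|_F^2\le Cp$ and $E\{\mathrm{tr}(M^{\mathsf T}G)\}^2\le C\|M\|_F^2$ for all $M$. Truncation therefore has probability at most $C/\log N$, and moves the mean by at most $C(\log N)^{-1/2}$ in Frobenius norm.

The matrix that the server thresholds is thus $W^\circ+D+Z$, where

$$\|D\|_F\le(1-\kappa^{-2})\|W^{(l-1)}-W\|_F+C\{\varepsilon+(\log N)^{-1/2}\}.$$

Here $Z=m^{-1/2}(Z_1,\dots,Z_m)$ has independent centered blocks with $\|E(Z_jZ_j^{\mathsf T})\|\le C/b$.

The bounded differences inequality gives $\|Z_j\|_F^2\le Cp(\log N)^2/b$ with probability at least $1-N^{-3}$. Apply (M2) to the matrices $Z_jZ_j^{\mathsf T}/m$, multiplied by the indicators of these events. For fixed $\nu$ and $L_0$, and large $C_*$, we obtain $\|Z\|\le\nu$ with probability at least $1-2N^{-2}$.

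On this event, thresholding $W^\circ+Z$ gives a matrix of rank at most $d$ that is within $2\nu$ of $W^\circ$ in operator norm. It is therefore within $2\nu(2d)^{1/2}$ in Frobenius norm. Thresholding is the proximal map of the nuclear norm, so it is nonexpansive. So is the projection in Step 3, which fixes $W$ because $\|\Theta_j\|_F^2\le\kappa$. Thus

$$\|W^{(l)}-W\|_F\le(1-\kappa^{-2})\|W^{(l-1)}-W\|_F+C\{\nu+\varepsilon+(\log N)^{-1/2}\}.$$

Choose $\nu$ small, $L_0$ large, and then $C_*$ large. This makes $\|W^{(L_0)}-W^\circ\|_F$ smaller than any given constant. By (S.6), the $d$th singular value of $W^{(L_0)}$ is then at least $c$. Hence $\|(I-BB^{\mathsf T})A_0\|_F\le C\|W^{(L_0)}-W^\circ\|_F$. ∎

### S3. Proof of Lemma 3

*Part (a).* Integrating out the responses and the last three observations gives

$$\Psi_\tau(B)=E\big[\{x_1(K_\tau*q_0)(z_1)-(K_\tau*q_1)(z_1)\}g(z_1)^{\mathsf T}\big],$$

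where $g(z_1)=E\{f(z_1)^{\mathsf T}f(z_3)\ell\mid z_1\}$ is bounded by $C_h$. With $q_r$ in place of $K_\tau*q_r$, this becomes $\int(q_1q_0-q_0q_1)g^{\mathsf T}=0$. For every bounded scalar function $g_0$, we have $|E\{x_1g_0(z_1)\}|\le C\sup|g_0|$. Both claims now follow from (S.4), (S.1) and (2.3).

*Reduction to normal covariates.* Put $F=f(z_1)^{\mathsf T}f(z_3)$ and $U=K_\tau(z_1-z_2)\ell(z_1,z_3,z_4)$. Let $\partial_l$ be the gradient in $z_l$. The derivative of $\Psi_\tau$ at $B$ in direction $\Delta$ is

$$\sum_{l=1}^4E\{F\,(x_1-x_2)\,x_l^{\mathsf T}\Delta\,\partial_lU^{\mathsf T}\}. \tag{S.7}$$

The second derivatives of $U$ are bounded by $C_h\tau^{d+2}$. Pairing with a matrix of unit Frobenius norm and using (C1), we see that the Taylor remainder is at most $C_h\tau^{d+2}\|\Delta\|_F^2$.

After the same pairing, (S.7) is a sum of a bounded number of terms. Each is the expectation of two linear forms in the covariates times a function of $z_1,\dots,z_4$ bounded by $C_h\tau^{d+1}$. Apply (S.5) to one observation at a time. Replacing $E$ by $E^\circ$ costs at most $C_h\tau^{d+1}\varepsilon\|\Delta\|_F$.

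*The normal calculation.* Under $E^\circ$, write $x_l=\Gamma z_l+w_l$, where $\Gamma=\Sigma B(B^{\mathsf T}\Sigma B)^{-1}$ and $w_l\sim N(0,\Sigma^\perp)$ is independent of $z_l$. The terms of (S.7) that are linear in the $w_l$ vanish.

In the terms free of the $w_l$, combine the two derivatives that fall on $K_\tau$. Then $z_2$ appears only through the functions $u_aK_\tau(u)$ and $u_au_b\nabla K_\tau(u)$ of $u=z_1-z_2$. Their Fourier transforms are bounded, and vanish on $\{|\xi|<\tau\}$. Integrating over $z_2$ shows that these terms total at most $C_he^{-c\tau^2}\|\Delta\|_F$.

The quadratic terms equal $\Sigma^\perp\Delta\,E^\circ\{F(\partial_1-\partial_2)U^{\mathsf T}\}$, and

$$(\partial_1-\partial_2)U^{\mathsf T}=2\nabla K_\tau(z_1-z_2)\ell^{\mathsf T}+K_\tau(z_1-z_2)\partial_1\ell^{\mathsf T}.$$

Take the expectation over $z_2$, and multiply by the density $\gamma(z_1)$. The result is $\partial_1\{\gamma(z_1)^2\ell^{\mathsf T}\}$, up to an error of $C_he^{-c\tau^2}\gamma(z_1)$.

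Next take the expectation of $\ell$ over $z_4$, and multiply by $\gamma(z_3)$. The result is $\partial_3\{\phi_1(z_3-z_1)\gamma(z_3)^2\}$, up to an error of $Ch\gamma(z_3)$. The same error bound holds for its gradient in $z_1$. This proves the inequality in (b), with

$$J=\iint f(z_1)^{\mathsf T}f(z_3)\,\partial_1\partial_3^{\mathsf T}\{\gamma(z_1)^2\phi_1(z_3-z_1)\gamma(z_3)^2\}\,\mathrm dz_1\mathrm dz_3 .$$

*Positivity.* Clearly $J$ is real and $\|J\|\le C$. The Fourier representation of $\phi_1$ gives

$$J=(2\pi)^{-d}\int e^{-|\xi|^2/2}\alpha(\xi)\alpha(\xi)^*\,\mathrm d\xi,\qquad\alpha(\xi)=\int\nabla\{\gamma(z)^2e^{i\xi^{\mathsf T}z}\}f(z)^{\mathsf T}\,\mathrm dz .$$

Hence $J$ is positive semidefinite.

Fix $\delta>0$, and set $\omega_0(z)=\chi(z/R)/\gamma(z)$ and $\omega=K_{R'}*\omega_0$. Taking $R$ and then $R'$ large gives $\int|\nabla(\gamma^2\omega-\gamma)|\le\delta$. The choice is uniform over the nodes. Indeed, the eigenvalues of $B^{\mathsf T}\Sigma B$ lie in $[\kappa^{-1},\kappa]$, so that for fixed $R$ the functions $\omega_0$ are bounded in $C^2$.

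Now $\omega(z)=\int\widehat\omega(\xi)e^{i\xi^{\mathsf T}z}\mathrm d\xi$, where $\widehat\omega$ is uniformly bounded and supported in $\{|\xi|\le2R'\}$. For unit $u\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$|u^{\mathsf T}a_j|\le\Big|\int\widehat\omega(\xi)u^{\mathsf T}\alpha(\xi)\,\mathrm d\xi\Big|+\delta\le C(\delta)(u^{\mathsf T}J_ju)^{1/2}+\delta .$$

Square, average over $j$, and take $\delta^2=1/(8\kappa)$. Then (S.6) gives $\lambda_{\min}(m^{-1}\sum_jJ_j)\ge c$. ∎

### S4. Proof of Lemma 4

The fourth moment bound follows from $\|\psi_\tau\|_F\le C_hT^d|x_1-x_2|$. Also,

$$\|\psi_\tau(B+\Delta)-\psi_\tau(B)\|_F\le C_hT^{d+1}|x_1-x_2|\sum_l|\Delta^{\mathsf T}x_l|,$$

which has second moment at most $C_hpT^{2d+2}\|\Delta\|_F^2$. It remains to treat $\Delta=0$.

We have $\int|K_\tau|\le C$ and $\int K_\tau^2\le CT^d$, and $q_0,q_1$ are bounded. Hence

$$E\|\psi_\tau(B)\|_F^2\le C_hE\{|x_1|^2(K_\tau^2*q_0)(z_1)\}\le C_hpT^d.$$

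Integrating out the second observation leaves a matrix of norm at most $C_h(1+|x_1|)$. Integrating out the first leaves

$$\int K_\tau(z-z_2)\,f(z)^{\mathsf T}t(Y_3)\,\{q_1(z)-q_0(z)x_2\}\,\ell(z,z_3,z_4)^{\mathsf T}\,\mathrm dz,$$

which has norm at most $C_h(1+|x_2|)$. So the conditional expectation of $\psi_\tau(B)$ given any one observation has second moment at most $C_hp$.

Disjoint quadruples are independent. A fraction at most $C/n'$ of the pairs of quadruples share exactly one observation, and each such pair has covariance at most $C_hp$. A fraction at most $C/n'^2$ share more, and each has covariance at most $C_hpT^d$. Summing proves the lemma. ∎

### S5. Proof of Theorem 1

We have $m'n'\ge N/8$ and $m_k\ge m'/\{4(L-k)^2\}\ge N/(\log N)^C$. Every node contributes equally many blocks. Apply Hoeffding's inequality for sampling without replacement to the entries of the $J_j$. With probability at least $1-1/N$, their average over every batch has smallest eigenvalue at least $c$. Condition on such batches.

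*One step.* Put $e_k=\|(I-BB^{\mathsf T})A_k\|_F=\mathrm{dist}(A_k,B)/\sqrt2$. A change of orthonormal basis merely conjugates the $J_j$, so we may take $B^{\mathsf T}A_k$ to be symmetric and positive semidefinite. Then $A_k-B$ differs from $\Delta_\perp=(I-BB^{\mathsf T})A_k$ by a matrix in the span of $B$, of Frobenius norm at most $e_k^2$.

Let $\mathcal L_k(\Delta)$ be the batch average of $\Sigma_j^\perp\Delta J_j$. The matrix $\Sigma_j^\perp$ annihilates $B$, and its other eigenvalues lie in $[\kappa^{-1},\kappa]$. Therefore $\mathcal L_k$ is self-adjoint on $\{\Delta:B^{\mathsf T}\Delta=0\}$, with spectrum in $[c,C]$. Choose $\eta$ so that $\mathrm{Id}-\eta\mathcal L_k$ has norm at most $1-4c_0$ there. Neither $\eta$ nor $c_0>0$ depends on $h$.

Write

$$A_k-\eta\widehat\Psi_k=B+(\mathrm{Id}-\eta\mathcal L_k)\Delta_\perp+R_k .$$

Multiplying by $B^{\mathsf T}$ shows that the smallest singular value of this matrix is at least $1-\|R_k\|_F$. Since also $e_k,e_{k+1}\le d^{1/2}$, we always have $e_{k+1}\le(1-4c_0)e_k+C\|R_k\|_F$.

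Let $\beta_k=\max_j\|\Psi_{j,\tau_k}(B)\|_F$, and let $\zeta_k$ be the Frobenius distance of $\widehat\Psi_k$ from its conditional mean given $A_k$. Put $r_k=\tau_k^{-(d+3)}$. Choose $h$ small, then $\tau_0$ large, and then $C_*$ large. Lemma 3(b) gives

$$e_{k+1}\le(1-3c_0)e_k+C(\beta_k+\zeta_k)\qquad\text{whenever }e_k\le r_k. \tag{S.8}$$

From now on, $h$ is absorbed into the constants.

*The iterates stay in range.* Choose $c_1$ so that $r_{k+1}\ge(1-c_0)r_k$. By Lemma 3(a), enlarging $\tau_0$ and $C_*$ ensures that $C\beta_k\le c_0r_k$ for all $k$. Apply Lemma 2 with $\delta=r_0$.

Let $\mathcal E_k=\{e_l\le r_l\text{ for all }l\le k\}$. By (S.8), on $\mathcal E_k\setminus\mathcal E_{k+1}$ we have $\zeta_k\ge cr_k$. The blocks of batch $k$ are independent of each other and of the past. By Lemma 4, the conditional fourth moment of $\zeta_k$ is thus at most $Cp^2T^{4d}/m_k^2$. Hence

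$$\mathrm{pr}(\mathcal E_L^c)\le\frac1N+\sum_k\frac{Cp^2T^{4d}}{m_k^2r_k^4}\le\frac1N+(\log N)^C\frac{p^2}{N^2}\le\frac{2p}N .$$

*The final error.* After $k_0=O(\log\log N)$ rounds, $\tau_k=T$ and $\beta_k\le C/N$. Since $(\log N)^{d/2}\le C\{(\log m)^{d/2}+n\}$, we have $p(1/n'+T^d/n'^2)/m'\le C\rho$. Lemma 4 then bounds the conditional second moment of $\zeta_k$ by

$$C(L-k)^2\rho+(\log N)^C(p/N)e_k^2 .$$

Put $s_k=[E\{e_k^2I(\mathcal E_k)\}]^{1/2}$. For $k\ge k_0$, (S.8) and Minkowski's inequality give

$$s_{k+1}\le(1-2c_0)s_k+C(L-k)\rho^{1/2}.$$

For large $C_1$, it follows that

$$s_L\le N^{-1}+C\rho^{1/2}\sum_{l\ge1}l(1-2c_0)^{l-1}\le C\rho^{1/2}.$$

The excluded events add at most $Cp/N$ to the mean squared error. ∎

### S6. Proof of Theorem 2

*The hypotheses.* Let $e_1,\dots,e_p$ now denote the standard basis. Take a $1/2$-separated set $\Omega$ of unit vectors orthogonal to $e_1,\dots,e_d$, with $\log|\Omega|\ge cp$. For small $\delta>0$, define

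$$B_\omega=(e_1\cos\delta+\omega\sin\delta,\ e_2,\dots,e_d),\qquad\omega\in\Omega .$$

These subspaces are at distance at least $c\delta$ from each other.

Draw $\omega$ uniformly and an orthogonal matrix $O$ from Haar measure, and set $B=OB_\omega$. Then $B$ is Haar distributed. The covariate distributions will be drawn independently of $(O,\omega)$, from a rotation-invariant prior. We reveal $O$ to the estimator, and so may take $O=I$ when computing divergences.

Let $z$ consist of the first $d$ coordinates of $x$, and put $z^\delta=B_\omega^{\mathsf T}x$ and $w=\omega^{\mathsf T}x$. At node $j$, let $f(z)=\sin(z_a)/8$, where $z_a$ is the coordinate with $a\equiv j\pmod d$. Under the reference law $P_0$, the covariates have the same distribution as under the hypotheses $P_\omega$, and $\mathrm{pr}(Y=1\mid x)=1/2+f(z)$.

If $n>(\log N)^{d/2}$, then $\rho\le2p/N$. Take $x\sim N(0,2I_p)$ and $\mathrm{pr}(Y=1\mid x)=1/2+f(z^\delta)$. Then $\mathrm{KL}(P_\omega,P_0)\le CN\delta^2$. We set $\delta^2=c_2p/N$, with $c_2$ small.

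For the rest of the construction, suppose that $n\le(\log N)^{d/2}$. Put

$$\Lambda=N^{1/100},\qquad\tau=(\log\Lambda)^{1/2},\qquad M=\lceil\Lambda^5\rceil,\qquad\delta^2=c_2\frac{p\tau^d}{mn^2}.$$

By assumption, we may take $p$ large and $p^4\le\Lambda$. Thus $\delta\le\Lambda^{-49}$. In both cases, $\delta^2\ge cc_2\rho$.

*The prior.* Independently at each node, draw centers $\mu_1,\dots,\mu_M$ from $N(0,I_p)$. Let the covariate distribution be $M^{-1}\sum_kN(\mu_k,I_p)$. Write $\bar\mu$ for the first $d$ coordinates of $\mu$, and $[u]$ for $u$ clipped to $[-\Lambda,\Lambda]$. With $\xi$ uniform on the unit ball of $\mathbb R^d$, define

$$\beta(u)=E_\xi\cos(\xi^{\mathsf T}u),\qquad g(z,\mu)=2[\omega^{\mathsf T}\mu]\,E_\xi\Big(e^{\tau^2|\xi|^2}\cos\{\tau\xi^{\mathsf T}(z-2\bar\mu)\}\Big).$$

Then $|\beta|\le1$ and $|\beta(u)-1|\le|u|$, and Plancherel's theorem gives $\int\beta^2<\infty$. Also, $|g|\le2\Lambda^2$. Under $P_\omega$, the link is

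$$\mathrm{pr}(Y=1\mid x)=\frac12+f(z^\delta)-\delta f'(z^\delta)\sum_{k=1}^Mg(z^\delta,\mu_k), \tag{S.9}$$

where $f'$ is the derivative in the first coordinate. Given the centers, this is a function of $B_\omega^{\mathsf T}x$. Its last term is at most $C\delta\Lambda^7$ in absolute value, so it is a probability.

By symmetry, $Eg(z,\mu)=0$. Given one observation $x_l$ from its component, a center has distribution $N(x_l/2,I_p/2)$. Therefore, for every $z$,

$$E\{g(z,\mu)\mid x_l\}=\tilde w_l\,\beta\{\tau(z-z_l)\},\qquad\tilde w_l=2E([\omega^{\mathsf T}\mu]\mid x_l). \tag{S.10}$$

Here $\tilde w_l$ is an odd function of $w_l$, and $E(\tilde w_l-w_l)^2\le C\Lambda^{-2}$.

*The divergence at one node.* Reveal also which component produced each observation. Let $\mathcal X$ consist of these labels and the covariates. Its law is the same under $P_0$ and $P_\omega$. Let $D_i$ be (S.9) at $x_i$ minus $\pi_i=1/2+f(z_i)$. Given $\mathcal X$, the likelihood ratio of the responses is

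$$E\Big[\prod_{i=1}^n\Big\{1+D_i\frac{Y_i-\pi_i}{\pi_i(1-\pi_i)}\Big\}\,\Big|\,\mathcal X\Big],$$

where the expectation is over the centers. The products of the $Y_i-\pi_i$ over distinct subsets are orthogonal under $P_0$, and $\pi_i(1-\pi_i)\ge1/5$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, we find that the conditional divergence is at most

$$\sum_{\emptyset\ne S\subset\{1,\dots,n\}}5^{|S|}\Big\{E\Big(\prod_{i\in S}D_i\,\Big|\,\mathcal X\Big)\Big\}^2 . \tag{S.11}$$

It is also at most $n\log4$. Hence the event that some $|z_i|$ or $|w_i|$ exceeds $\Lambda$ contributes at most $Cn^2e^{-c\Lambda^2}$. Outside this event, $|D_i|\le C\delta\Lambda^7$, and we split (S.11) into three parts.

First, the terms with $|S|\ge2$ sum to at most $Cn^2\delta^4\Lambda^{28}\le Cn^2\delta^2/\Lambda$.

Second, consider the terms with $|S|=1$ when two labels coincide. This event has probability at most $n^2/M$. Unused centers contribute zero to $E(D_i\mid\mathcal X)$, so that $|E(D_i\mid\mathcal X)|\le C\delta n\Lambda^2$. The contribution is at most $C\delta^2n^5/\Lambda$.

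Third, suppose that the labels are distinct. The $x_i$ are then independent $N(0,2I_p)$ vectors, and (S.10) gives

$$E(D_i\mid\mathcal X)=\Big[f(z_i^\delta)-f(z_i)-\delta f'(z_i^\delta)\tilde w_i\beta\{\tau(z_i^\delta-z_i)\}\Big]-\delta f'(z_i^\delta)\sum_{l\ne i}\tilde w_l\beta\{\tau(z_i^\delta-z_l)\}.$$

In the square brackets, the first-order effect of rotating $B$ cancels. By Taylor's theorem, their second moment is at most $C\delta^2(\delta^2\tau^2+\Lambda^{-2})$. Given $x_i$, the terms of the last sum are independent and centered. Each has variance at most

$$C\sup_zE\beta^2\{\tau(z-z_l)\}\le C\tau^{-d}.$$

Summing over $i$, the third part contributes at most $C\delta^2n^2\tau^{-d}$. All the other contributions are smaller, because $n$ and $\tau$ are at most powers of $\log N$. The nodes are independent, so

$$\mathrm{KL}(P_\omega,P_0)\le Cm\delta^2n^2\tau^{-d}=Cc_2p .$$

*Fano's inequality.* In both cases, any rule for identifying $\omega$ errs with probability at least $1-(Cc_2p+\log2)/\log|\Omega|$. For small $c_2$ and large $p$, it follows that, under the prior,

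$$\mathrm{pr}\{\mathrm{dist}^2(\widetilde B,B)\ge c\rho\}\ge3/4 . \tag{S.12}$$

*The conditions.* For $N(0,2I_p)$, Conditions (C1) and (C2) hold with an absolute constant. With the link $1/2+f$, the vector $\Theta_j$ is $1/(8e)$ times the $a$th column of $B$. Each column is used by at least $m/(2d)$ nodes, so (C4) holds for large $\kappa$.

For the mixtures, condition on $B$. Consider the monomials of degree at most eight, the function $f(B^{\mathsf T}x)$, and its products with the coordinates of $x$. The mixture mean of each is an average of $M$ independent variables. These variables have bounded moments of every fixed order, and their expectation is the mean under $N(0,2I_p)$.

Apply Rosenthal's inequality of a sufficiently high fixed order and a union bound. With probability at least $11/12$, all these means, at all nodes, are within $M^{-1/4}\le p^{-5}$ of their normal values. The last term of (S.9) is uniformly $O(\Lambda^{-42})$. Therefore (C1), (C2) and (C4) hold on this event, for large $\kappa$.

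In both cases, $x-x'$ is a $N(0,2I_p)$ vector plus an independent shift. Take an even integer $q'$ with $q\le q'\le p/2$. By Anderson's inequality,

$$E(p^{1/2}/|x-x'|)^{q'}\le(p/2)^{q'/2}\{(p-2)(p-4)\cdots(p-q')\}^{-1}\le1 .$$

So (C3) always holds.

*Removing the prior.* By (S.12), with probability at least $2/3$, all the conditions hold and $\mathrm{dist}^2(\widetilde B,B)\ge c\rho$. Fix covariate distributions for which the conditional probability of this event is at least $2/3$. They satisfy (C1)–(C3), and $B$ is still Haar distributed given them.

The conditional probability given $B$ as well is then at least $1/3$ on a set $\mathcal B$ of Haar measure at least $1/2$. For each $B\in\mathcal B$, some realization of the links satisfies (C4) and has error probability at least $1/3$. ∎

## References

Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* **58**, 3–29.

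Bruna, J., Pillaud-Vivien, L. and Zweig, A. (2023). On single index models beyond Gaussian data. *arXiv:2307.15804*.

Cai, J.-F., Candès, E. J. and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization* **20**, 1956–1982.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics* **21**, 867–889.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *The Annals of Statistics* **41**, 464–483.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *The Annals of Statistics* **37**, 1272–1298.

Li, E., Hu, Z., Wei, T., Sun, Y. and Zhu, L. (2026). Distributed prediction under heterogeneity with unidentifiable parameter. *arXiv:2607.00376*.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

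Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics* **49**, 1–20.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *Journal of the American Statistical Association* **107**, 168–179.

Niu, X., Su, L., Xu, J. and Yang, P. (2024). Learning with shared representations: Statistical rates and efficient algorithms. *arXiv:2409.04919*.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal* **102**, 193–251.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis* **68**, 1–25.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57**, 1403–1430.

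Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–591.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**, 1–230.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B* **64**, 363–410.

Xu, K., Zhu, L. and Fan, J. (2022). Distributed sufficient dimension reduction for heterogeneous massive data. *Statistica Sinica* **32**, 2455–2476.

Zhang, T. T., Toso, L. F., Anderson, J. and Matni, N. (2023). Sample-efficient linear representation learning from non-IID non-isotropic data. *arXiv:2308.04428*.

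Zhu, L., Zhu, L. and Feng, Z. (2010). Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association* **105**, 1455–1466.

Zhu, Z., Xu, W. and Zhu, L. (2025). Distributed mean dimension reduction through semi-parametric approaches. *Statistica Sinica* **35**, 111–129.
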